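\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\1}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

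\begin{document}
\title{The time and energy needed to control a random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the discrete-time linear system given by the adjacency matrix of $G(n,p)$, $p\le 1/2$, with inputs at $m$ prescribed vertices. For $2\le m\le n/2$, we show that it is controllable in $\lceil n/m\rceil$ steps, the least number possible, with probability $1-O(\log m/(p\sqrt m))$. Next let $np\ge n^{\delta}$ and $1\le m=o(n)$, and scale the matrix so that its bulk spectrum fills $[-\rho,\rho]$, with $\rho<1$. For all horizons beyond an explicit multiple of $n/m$, we prove that the worst-case control energy is $(4e/\rho^2)^{(1+o(1))n/m}$ with high probability, and we find the exponential profile of the spectrum of the controllability Gramian. For fixed $p$, no choice of the $m$ vertices lowers the energy exponent. The graph is unweighted, and no continuous randomness is assumed.
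\end{abstract}

\maketitle

\section{Introduction}

A linear system is controllable if its inputs can steer it to every state. O'Rourke and Touri \cite{OT2} proved the conjecture of Godsil \cite{G} that almost every graph is controllable from the all-ones vector, having earlier shown the same for an input at any single vertex \cite{OT1}. Thus controllability is typical even among systems with zero-one coefficients.

These theorems do not say whether the control can be carried out in practice. A single input needs $n$ steps and, for a stable symmetric system, exponentially large signals. A central question in network control is how the time and the energy fall as inputs are added, and how much a good placement of the inputs can save \cite{PZB,SM,Yan}. We study this question for random graphs.

\begin{definition}[Time and energy]
Let $F$ be a real symmetric $n\times n$ matrix and $B$ an $n\times m$ matrix. The \emph{Gramian} of the system $x_{t+1}=Fx_t+Bu_t$, $x_0=0$, with horizon $T$ is
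$$G_T(F,B):=\sum_{t=0}^{T-1}F^tBB^\T F^t .$$
The pair $(F,B)$ is \emph{controllable in $T$ steps} if $G_T$ is invertible. The \emph{worst-case energy} is the reciprocal of the smallest eigenvalue of $G_T$. It is the least budget for $\sum_t\|u_t\|^2$ with which every unit vector can be reached at time $T$.
\end{definition}

Let $A_n$ be the adjacency matrix of the Erd\H os--R\'enyi graph $G(n,p)$. For a set $D$ of $m$ \emph{driver} vertices, let $B_D$ be the matrix with columns $e_i$, $i\in D$. Counting dimensions shows that at least $\lceil n/m\rceil$ steps are needed. Our first result says that, with many drivers, this is the exact answer.

\begin{theorem}[Time]\label{thm:time}
There is an absolute constant $C$ with the following property. Let $0<p\le1/2$ and $2\le m\le n/2$, and let $D$ be a deterministic set of $m$ vertices. With probability at least $1-C\log m/(p\sqrt m)$, the first $n$ columns of
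$\begin{pmatrix}B_D&A_nB_D&A_n^2B_D&\cdots\end{pmatrix}$
are linearly independent. In that case $(A_n,B_D)$ is controllable in $\lceil n/m\rceil$ steps.
\end{theorem}

For $n=2m$ this recovers the theorem of Koml\'os \cite{Kom} that a random zero-one matrix is almost always invertible.

Energy depends on the scaling of the matrix. Fix $\rho\in(0,1)$ and put
$$F_n:=\frac{\rho\,A_n}{2\sqrt{np(1-p)}},\qquad \Lambda:=\log\frac{4e}{\rho^2}.$$
The limiting spectral measure $\mu$ of $F_n$ is the semicircle law on $[-\rho,\rho]$. The Perron eigenvalue of $F_n$ is unstable, and we keep it in the system. Let $\En_T(D)$ be the worst-case energy of $(F_n,B_D)$. For $t\in[0,1]$ define the convex function
\begin{equation}\label{eq:Phi}
\Phi(t):=\min\left\{\iint\log\left|\frac{1-xy}{x-y}\right|d\nu(x)\,d\nu(y):\ 0\le\nu\le\mu,\ \nu(\R)=t\right\}.
\end{equation}

\begin{theorem}[Energy]\label{thm:energy}
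Fix $\rho,\delta\in(0,1)$ and $\tau>\Lambda/\log\rho^{-2}$. Let $n^{-1+\delta}\le p\le1/2$ and $1\le m=o(n)$, and let $D$ be a deterministic set of $m$ vertices. The following limits hold in probability, uniformly in $T\ge\tau n/m$.
\begin{enumerate}[(i)]
\item $\frac mn\log\En_T(D)\to\Lambda$.
\item If $\Phi$ is differentiable at $t\in(0,1)$, then the $\lceil tn\rceil$-th largest eigenvalue $\sigma$ of $G_T(F_n,B_D)$ satisfies $-\frac mn\log\sigma\to\Phi'(t)$.
\item If $p$ is fixed, then also $\frac mn\log\min_{|D'|=m}\En_T(D')\to\Lambda$.
\end{enumerate}
\end{theorem}

In (iii) the drivers are chosen with full knowledge of the graph, yet they achieve the same exponent as the vertices $1,\dots,m$.

\begin{corollary}\label{cor:main}
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}[(i)]
\item For $p,m,D$ as in Theorem \ref{thm:energy}, $(A_n,B_D)$ is controllable in $(1+o(1))n/m$ steps.
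\item Fix $p\in(0,1/2]$ and $\rho\in(0,1)$, and let $E_n\to\infty$ with $\log E_n=o(n)$. The least number of drivers that achieves worst-case energy at most $E_n$ for $F_n$, over all placements and horizons, is $(1+o(1))\Lambda n/\log E_n$.
\end{enumerate}
\end{corollary}

\begin{remark}
For bounded $m\ge2$, the error bound in Theorem \ref{thm:time} does not tend to zero. In that range we obtain the control time with high probability only asymptotically, from Corollary \ref{cor:main}.
\end{remark}

\subsection{Overview and outline}
Yan et al.\ \cite{Yan} predicted, from approximations and simulations of continuous-time networks, that the worst-case energy is exponential in $n/m$. Pasqualetti, Zampieri and Bullo \cite{PZB} proved a lower bound of order $\rho^{-2n/m}$ for symmetric systems of spectral radius $\rho$, and Olshevsky \cite{Ol} gave lower bounds in terms of logarithmic capacity. Gramian spectra of random networks were also considered in \cite{PR}. Upper bounds on the energy amount to lower bounds on singular values of block Krylov matrices. Such bounds appear in \cite{CEMMR,PV}, without sharp exponents, and they rely on the density of a Gaussian starting block. For zero-one inputs the relevant determinants have degree about $n/m$ in each input vector, and even their nonvanishing needs proof.

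We first replace the drivers by their neighborhoods, which are independent random inputs to the rest of the graph. The Gramian is then the entrywise product of a Cauchy matrix and a random Gram matrix. Its small eigenvalues are far too small for a direct comparison with Gaussian inputs. The main step is to rescale the Cauchy matrix until the associated determinantal process contains each eigenvalue with the same probability, about $1/m$. The scaling factors absorb all of the exponential smallness, and the matrix that remains need only be understood at constant precision. A deterministic bound on the determinant then shows that the resulting estimates are sharp.

The rescaling is a variant of the radial isotropic position of Barthe \cite{Bar} and Forster \cite{For}. We analyze the rescaled matrix with the results of \cite{BBvH,BvH} and an inequality of Gurvits \cite{Gur}. Constrained problems like \eqref{eq:Phi} go back to Rakhmanov \cite{Rak} and were applied to Krylov spaces by Kuijlaars \cite{Kui}. Theorem \ref{thm:time} is proved by counting kernel vectors modulo a prime, as in \cite{Fer}, together with the vertex exposure argument of \cite{CTV}.

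Sections \ref{sec:model} and \ref{sec:results} describe a general model with random inputs and state our results for it. Section \ref{sec:graph} deduces Theorem \ref{thm:energy} from these results, which are proved in Sections \ref{sec:scaling}--\ref{sec:proofs}. Section \ref{sec:time} proves Theorem \ref{thm:time} and can be read on its own.

\subsection{Notation}
Throughout, $N:=n/m$. For a positive semidefinite matrix $G$, $\sigma_k(G)$ is its $k$-th largest eigenvalue and $G_S$ its principal submatrix on $S$. We write $\circ$ for the entrywise product, $\preceq$ for the semidefinite order, and $\1$ for the all-ones vector. The operator norm, Hilbert--Schmidt norm and largest absolute entry are $\|\cdot\|$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\max}$. The positive constants $C,c$ do not depend on $n$ and may change from line to line.

\section{Symmetric systems with random inputs}\label{sec:model}

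Encode a control as $f(z)=\sum_tf_tz^t$, where $f_t\in\R^m$ is applied $t$ steps before the end. It reaches the state $\sum_tF^tBf_t$. Its energy $\|f\|^2:=\sum_t\|f_t\|^2$ is the mean of $\|f(z)\|^2$ over the unit circle. For $\kappa>0$, we have $\sigma_k(G_T)\ge\kappa$ if and only if every $y$ in some $k$-dimensional subspace is reached by a control of degree less than $T$ with $\|f\|^2\le\|y\|^2/\kappa$.

Let $F=\diag(\lambda_1,\dots,\lambda_n)$, and let $B$ have rows $b_l$. Then $f$ reaches the state with coordinates $b_l\cdot f(\lambda_l)$. If all $|\lambda_l|<1$, we may take $T=\infty$, and
$$G:=G_\infty(F,B)=Q\circ BB^\T,\qquad Q_{jl}:=\frac1{1-\lambda_j\lambda_l}.$$
Put $g(x,y):=\log|(1-xy)/(x-y)|>0$ and $g_{jl}:=g(\lambda_j,\lambda_l)$. Cauchy's determinant formula reads
\begin{equation}\label{eq:cauchy}
\det Q_S=\prod_{l\in S}\frac1{1-\lambda_l^2}\,\exp\Big(-\sum_{j,l\in S,\ j\ne l}g_{jl}\Big).
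\end{equation}

\begin{definition}[Regular]
A sequence of lists $(\lambda_l)_{l\le n}$ is \emph{$s$-regular with limit $\mu$}, where $1\le s=s_n=o(n)$, if the following hold for constants $\rho_0<1$ and $C_0,\alpha>0$:
\begin{itemize}
\item $|\lambda_l|\le\rho_0$ for all $l$, and $\frac1n\sum_l\delta_{\lambda_l}\to\mu$ weakly;
\item every interval $J$ contains at most $s+C_0n|J|^\alpha$ of the $\lambda_l$.
\end{itemize}
\end{definition}

\begin{assumption}\label{ass}
The spectrum is deterministic and $s$-regular with limit $\mu$, and $m=o(n)$. Moreover $B=n^{-1/2}V^\T\Xi$, where $V$ is a deterministic $d\times n$ matrix with orthonormal columns and $\Xi$ is $d\times m$. The entries of $\Xi$ are iid with mean $a$ and variance one, and lie within $b$ of $a$. Here $d,a,b$ may depend on $n$. With $R:=b\min\{m^{-1/2},\|V\|_{\max}\}$, one of the following holds.
\begin{itemize}
\item \emph{Many inputs}: $m\to\infty$, $s\le m+1$, and $R=O(m^{-\gamma})$ for a fixed $\gamma\in(0,1/2]$.
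\item \emph{Few inputs}: $m$ is constant, $s=1$, $R\to0$, and $\|aV^\T\1\|=O(\sqrt n)$.
\end{itemize}
\end{assumption}

For a measure $\nu$ on $[-\rho_0,\rho_0]$, let $U^\nu(x):=\int g(x,y)\,d\nu(y)$ and $\I(\nu):=\int U^\nu d\nu$. The kernel $g$ is the Green function of the unit disc. It is positive definite and obeys the maximum principle $U^\nu\le\sup_{\supp\nu}U^\nu$; see \cite[Section II.5]{ST}. A regular limit satisfies $\mu(J)\le C_0|J|^\alpha$. Hence the potentials of the measures $0\le\nu\le\mu$ are equicontinuous, and the minimum in \eqref{eq:Phi} is attained at some $\nu_t$. We use $\Phi$ for this general $\mu$, and write $\Phi'_\pm$ for its one-sided derivatives.

\begin{lemma}\label{lem:pot}
$\Phi$ is convex and Lipschitz, and $2\max U^{\nu_t}\le\Phi'_-(t)\le2\max U^\mu$ for $0<t\le1$. In particular $\Phi'_-(1)=2\max U^\mu$. For the semicircle law on $[-\rho,\rho]$, this number is $\Lambda$.
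\end{lemma}
\begin{proof}
$\Phi$ is nondecreasing, and it is convex because $\I$ is. Adding to $\nu_t$ a measure $\omega\le\mu-\nu_t$ of mass $h$ increases $\I$ by at most $2h\max U^\mu$. This gives the Lipschitz bound and the second inequality.

Let $\omega$ instead be the restriction of $\nu_t$ to a shrinking interval around $x\in\supp\nu_t$, and let $h$ be its mass. Since $\max U^\omega\to0$,
$$\Phi(t-h)\le\I(\nu_t-\omega)=\Phi(t)-2h\big(U^{\nu_t}(x)+o(1)\big).$$
The first inequality follows by the maximum principle.

For the semicircle law and $|x|\le\rho$, we have $-\int\log|x-y|\,d\mu(y)=\log(2/\rho)+\frac12-x^2/\rho^2$. Also $\int\log(1-xy)\,d\mu(y)=\frac12\int\log(1-x^2y^2)\,d\mu(y)\le0$. Both are largest at $x=0$.
\end{proof}

\section{Main results for random inputs}\label{sec:results}

The first two results bound the Gramian from below.

\begin{theorem}[Most directions]\label{thm:most}
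Under Assumption \ref{ass}, fix $t\in(0,1)$ and $\eps>0$. Then
$$\Prob\left(\sigma_{\lceil tn\rceil}(G)<e^{-N(\Phi'_+(t)+\eps)}\right)\to0 .$$
If $b=O(1)$, this probability is at most $e^{-cn}$ for some $c>0$ and all large $n$.
\end{theorem}

\begin{theorem}[All directions]\label{thm:all}
Suppose Assumption \ref{ass} holds with $s=1$, and fix $\eps,C_1>0$. Then
$$\Prob\left(\sigma_n(G)<e^{-N(2\max U^\mu+\eps)}\ \text{ and }\ n^{-C_1}\le\|b_l\|\le n^{C_1}\text{ for all }l\right)\to0 .$$
\end{theorem}

The bound in the other direction needs no randomness.

\begin{theorem}[Volume]\label{thm:vol}
Let the spectrum be $s$-regular with limit $\mu$, and let $m=o(n)$. For any $n\times m$ matrices $B$ with $\|B\|\le1$,
$$\log\det G\le-nN\big(\Phi(1)-o(1)\big).$$
\end{theorem}

\section{Proof of Theorem \ref{thm:energy} and Corollary \ref{cor:main}}\label{sec:graph}

In this section we assume the results of Section \ref{sec:results}. By passing to subsequences, we may suppose that $m$ is constant or tends to infinity.

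\subsection{The spectrum of a random graph}
Let $H:=A_n/\sqrt{np(1-p)}$. We use the following known facts.

\begin{proposition}\label{prop:known}
Let $n^{-1+\delta}\le p\le1/2$.
\begin{enumerate}[(a)]
\item With probability $1-o(1)$, $\|H-\E H\|\le2+o(1)$, and the spectral measure of $H$ is within $o(1)$ of the semicircle law on $[-2,2]$ in the L\'evy metric.
\item For each $\beta>0$ there is $C_1\ge1$ such that the following hold with probability at least $1-n^{-\beta}$, for large $n$. Every interval $J$ with $|J|\ge n^{-1/2}$ contains at most $C_1n|J|$ eigenvalues of $H$. Consecutive eigenvalues differ by at least $n^{-C_1}$. Every coordinate of every unit eigenvector has modulus between $n^{-C_1}$ and $n^{-1/2+\delta/4}$.
\end{enumerate}
\end{proposition}

The norm bound is in \cite{Vu}. The two lower bounds in (b) are \cite[Theorems 2.6 and 2.8]{LL}. The remaining statements are the local semicircle law and delocalization \cite[Section 2]{EKYY}; see also \cite[Section 2]{HKM}, where the diagonal may vanish.

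Under (b), an interval containing two eigenvalues has $n^{-1/2}\le|J|^\alpha$, with $\alpha=1/(2C_1)$. So every interval contains at most $1+C_1n|J|^\alpha$ eigenvalues.

We work on the event in (a). Put $a=\sqrt{p/(1-p)}$, so that $a\sqrt n\to\infty$ and
$$H=H_0+an^{-1/2}\1\1^\T,\qquad\|H_0\|\le2+o(1).$$
Let $H'$ be $H$, or any principal submatrix of order $n-m$. Its top eigenvalue tends to infinity. The others, which we call the \emph{bulk}, have modulus at most $2+o(1)$. Let $v_0$ be the top unit eigenvector and $P$ the projection onto $v_0^\perp$. Applying $P$ to $H'\1$ in the decomposition above gives
\begin{equation}\label{eq:perron}
a\|P\1\|=O(1),\qquad\text{and hence}\qquad\|v_0-n^{-1/2}\1\|=o(1)
\end{equation}
for a suitable sign of $v_0$.

\subsection{From drivers to random inputs}
Write $F=F_n$ and $B=B_D$. Let $F'$ and $Y$ be the $D^c\times D^c$ and $D^c\times D$ blocks of $F$. These blocks are independent.

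\begin{lemma}\label{lem:driver}
On the event in Proposition \ref{prop:known}(a), for large $n$, all $D$ of size $m$, and all $T$ and $k\le n-m$,
$$\sigma_{k+m}\big(G_{T+1}(F,B)\big)\ge c\min\big\{1,\sigma_k\big(G_T(F',Y)\big)\big\}.$$
\end{lemma}
\begin{proof}
A polynomial $f$ reaches $y$ in $(F,B)$ if and only if $Bf(z)-y$ is $z-F$ times a vector polynomial. Let $y=(y_D,y')$, and suppose that $h$ reaches $y'$ in $(F',Y)$, so that $Yh-y'=(z-F')r$ for a polynomial $r$. Set
$$f:=y_D+(z-F_D)h-Y^\T r .$$
Then $Bf-y=(z-F)(h,r)$. So $f$ reaches $y$, and $\deg f\le T$ if $\deg h<T$.

For $|z|=1$ the resolvent $(z-F)^{-1}$ is bounded, and
$$h=B^\T(z-F)^{-1}Bf-B^\T(z-F)^{-1}y .$$
The real part of $z/(z-\lambda)$ is at least $1/2$ on the bulk and is $o(1)$ at the top eigenvalue. By \eqref{eq:perron}, $\|B^\T v_0\|=o(1)$. Therefore the Hermitian part of $zB^\T(z-F)^{-1}B$ is at least $1/3$. It follows that $\|f\|\le C(\|h\|+\|y\|)$. As $y_D$ is arbitrary, the lemma follows.
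\end{proof}

\subsection{Lower bounds on the Gramian}
Fix $\rho_0\in(\rho,1)$ with $\tau\log\rho_0^{-2}>\Lambda$, and let $T_0=\lceil\tau N\rceil$. Condition on $F'$, and let the columns of $V$ be its $n-m-1=(1-o(1))n$ bulk eigenvectors. We have $Y=\frac\rho2n^{-1/2}\Xi$, where $\Xi$ is as in Assumption \ref{ass} with $b=p^{-1/2}$.

Apply Proposition \ref{prop:known} to the graph on $D^c$. With probability $1-o(1)$, the bulk of $F'$ is $1$-regular and $R=O(n^{-\delta/4})$. By \eqref{eq:perron}, $\|aV^\T\1\|=O(1)$ and $\|V^\T Y\|=O(1)$. So the bulk of $(F',Y)$ satisfies Assumption \ref{ass}, up to a scalar factor of order one in the input matrix.

Truncating its Gramian to $T_0-2$ terms changes it by $O(\rho_0^{2T_0})\le e^{-N(\Lambda+c)}$. This is negligible, because $\Phi'_+\le\Lambda$. The truncated Gramian is a compression of $G_{T_0-2}(F',Y)$. Theorem \ref{thm:most}, Lemma \ref{lem:driver} and the right continuity of $\Phi'_+$ now show that, for each $t\in(0,1)$, with probability $1-o(1)$,
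\begin{equation}\label{eq:most}
\sigma_{\lceil tn\rceil}\big(G_{T_0}(F,B_D)\big)\ge e^{-N(\Phi'_+(t)+o(1))}.
\end{equation}

\emph{For fixed $p$, \eqref{eq:most} holds for all $D$ simultaneously.} Now $b=O(1)$. If $m\to\infty$, interlacing with $F$ shows that the bulk of every $F'$ is $(m+1)$-regular, and $R=O(m^{-1/2})$ whatever the eigenvectors are. If $m$ is constant, we apply Proposition \ref{prop:known}(b) with $\beta=m+1$ to every $D^c$. In both cases, with probability $1-o(1)$, every $F'$ lies in a deterministic finite set $\mathcal C_n$, and any sequence chosen from these sets satisfies Assumption \ref{ass}. Apply Theorem \ref{thm:most} to the member of $\mathcal C_n$ with the largest failure probability. The union bound over $D$ costs $\binom nme^{-cn}=o(1)$.

Returning to a deterministic $D$, we claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:all}
\sigma_n\big(G_{T_0}(F,B_D)\big)\ge e^{-N(\Lambda+o(1))}.
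\end{equation}
Let $(\lambda_l,v_l)$ be the eigenpairs of $F'$, with $l=0$ the top one, and let $b_l=Y^\T v_l$. Fix $i\in D$, and let $F''$ be the principal submatrix of $F$ on $D^c\cup\{i\}$. Extending $v_l$ by zero gives $\|(F''-\lambda_l)v_l\|\le\|b_l\|$. We apply Proposition \ref{prop:known}(b) to $F''$. By the gap bound, $v_l$ is within $Cn^{C_1}\|b_l\|$ of a unit eigenvector of $F''$. That eigenvector has $i$-th coordinate of modulus at least $n^{-C_1}$, so $\|b_l\|\ge cn^{-2C_1}$.

Theorem \ref{thm:all} therefore applies. Every unit bulk state is reached in $T_0-2$ steps with energy at most $e^{N(\Lambda+o(1))}$.

It remains to include the top eigenvector. Given $F'$, the mean of $b_0$ has norm of order $a\sqrt m$, and its total variance is $O(m/n)=o(a^2m)$. So $\|b_0\|^2\ge1/N$ with probability $1-o(1)$. Given a unit target $(y_l)_{l\ge0}$, put $u=y_0b_0/\|b_0\|^2$, and choose $h$ of degree less than $T_0-2$ and of least energy with
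$$b_l\cdot h(\lambda_l)=\frac{y_l-b_l\cdot u}{\lambda_l-\lambda_0}\qquad(l\ge1).$$
The vector on the right has norm $O(\sqrt N/\lambda_0)$. Hence $u+(z-\lambda_0)h$ reaches the target with energy at most $e^{N(\Lambda+o(1))}$. Lemma \ref{lem:driver} gives \eqref{eq:all}.

\subsection{The matching upper bounds}
Let $G^\flat$ be the infinite-horizon Gramian of the bulk of $(F,B_D)$, a matrix of order $n-1$. By interlacing,
\begin{equation}\label{eq:flat}
\sigma_{k+1}\big(G_T(F,B_D)\big)\le\sigma_k(G^\flat)\qquad\text{for all $k$ and $T$}.
\end{equation}
Consider the nondecreasing functions $\varphi_n(t):=-N^{-1}\log\sigma_{\lceil t(n-1)\rceil}(G^\flat)$ on $(0,1]$. By a diagonal argument, we may work on events of probability $1-o(1)$ along which \eqref{eq:most} holds for every rational $t$. Together with Theorem \ref{thm:vol}, this gives
$$\limsup_n\varphi_n(t)\le\Phi'_+(t)\quad(t<1),\qquad\int_0^1\varphi_n\ge\int_0^1\Phi'_+-o(1).$$

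Suppose $\varphi_n(1)\le\Lambda+1$. Then the positive part of $\varphi_n-\Phi'_+$ tends to zero in $L^1$, by bounded convergence. The integral inequality forces the negative part to do the same. By monotonicity, $\varphi_n(t)\to\Phi'(t)$ wherever $\Phi$ is differentiable. Letting $t\to1$ gives
\begin{equation}\label{eq:top}
\liminf_n\varphi_n(1)\ge\Phi'_-(1)=\Lambda .
\end{equation}
This is trivial for those $n$ with $\varphi_n(1)>\Lambda+1$. Thus \eqref{eq:top} holds for every sequence of driver sets that satisfies \eqref{eq:most}.

For deterministic $D$, \eqref{eq:all} and \eqref{eq:flat} ensure $\varphi_n(1)\le\Lambda+1$. Since $G_T$ increases with $T$, parts (i) and (ii) of Theorem \ref{thm:energy} follow. For part (iii), apply \eqref{eq:top} to the set $D$ that minimizes $\varphi_n(1)$. \qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
Controllability in $T$ steps does not depend on $\rho$, and $\Lambda/\log\rho^{-2}\to1$ as $\rho\to0$. This gives (i). For (ii), apply Theorem \ref{thm:energy} with $m=\lfloor(1\pm\eps)\Lambda n/\log E_n\rfloor$, and note that adding drivers or time cannot increase the energy.
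\end{proof}

\section{Rescaling via a determinantal process}\label{sec:scaling}

For $L\succeq0$, the \emph{determinantal process} of $L$ is the random set $\mathcal Y$ with $\Prob(\mathcal Y=Z)=\det L_Z/\det(I+L)$. Its marginals are $\Prob(Z\subseteq\mathcal Y)=\det K_Z$, where $K=L(I+L)^{-1}$. Conditioned to avoid a set $Z$, it is the determinantal process of $L_{Z^c}$.

\begin{lemma}[Rescaling]\label{lem:scale}
Let $S\subseteq\{1,\dots,n\}$ and $\theta,\eta>0$. For each $l\in S$, let $Z_l\subseteq S$ contain every $j\in S$ with $\lambda_j=\lambda_l$, and assume $\theta|Z_l|\le1-\eta$. Then there are matrices $K$ and $W=\diag(w_l)$ such that
\begin{equation}\label{eq:KW}
0\preceq K\preceq I,\qquad K_{ll}=\theta\ \text{ for all }l,\qquad Q_S\succeq W^{1/2}KW^{1/2},
\end{equation}
and, with an empty maximum read as zero,
\begin{equation}\label{eq:w}
w_l\ge\frac\eta\theta\exp\Big(-2\theta\sum_{j\in S\setminus Z_l}g_{jl}-2\max_{j\in S\setminus Z_l}g_{jl}\Big).
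\end{equation}
\end{lemma}
\begin{proof}
For $y\in\R^S$, put $w_l=e^{-y_l}$, $L=W^{-1/2}Q_SW^{-1/2}$ and $K=L(I+L)^{-1}$. The two semidefinite conditions in \eqref{eq:KW} then hold. Fix a large $y_*$, and minimize
$$\log\det(I+L)-\theta\sum_ly_l\qquad\text{over }y\in(-\infty,y_*]^S.$$
The first term is nonnegative, so a minimizer exists. The derivative in $y_l$ is $K_{ll}-\theta$. Hence at the minimizer $K_{ll}\le\theta$ for all $l$, with equality if $y_l<y_*$. We derive \eqref{eq:w} from these inequalities alone. Since \eqref{eq:w} does not involve $y_*$, it then forces $y_l<y_*$ when $y_*$ is large.

Fix $l$, write $Z=Z_l$, and for $j\notin Z$ let $\pi_j=\Prob(j\in\mathcal Y\mid\mathcal Y\cap Z=\emptyset)$. The Schur complement formula gives $(I+L_{Z^c})^{-1}\preceq((I+L)^{-1})_{Z^c}$, so $\pi_j\ge K_{jj}$. Interlacing gives $\sum_{j\notin Z}\pi_j\le\Tr K$. The nonnegative numbers $\pi_j-K_{jj}$ therefore sum to at most $\theta|Z|\le1$, and
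$$\sum_{j\notin Z}\pi_jg_{jl}\le\theta\sum_{j\notin Z}g_{jl}+\max_{j\notin Z}g_{jl}.$$
The union bound gives $\Prob(\mathcal Y\cap Z=\emptyset)\ge\eta$. By \eqref{eq:cauchy} and Jensen's inequality,
\begin{align*}
\theta\ge\Prob(\mathcal Y\cap Z=\{l\})&=\frac{Q_{ll}}{w_l}\,\E\Big[\1_{\{\mathcal Y\cap Z=\emptyset\}}\exp\Big(-2\sum_{j\in\mathcal Y}g_{jl}\Big)\Big]\\
&\ge\frac\eta{w_l}\exp\Big(-2\sum_{j\notin Z}\pi_jg_{jl}\Big).
\end{align*}
This proves \eqref{eq:w}.
\end{proof}

\begin{corollary}\label{cor:scale}
Let the spectrum be regular and $m=o(n)$. Suppose that $\frac1n\sum_{l\in S}\delta_{\lambda_l}\to\nu$, and that every interval $J$ contains at most $s'+C_0n|J|^\alpha$ of the $\lambda_l$ with $l\in S$. Assume either that $1\le m\theta\le2$ and $\theta s'\le1-2\eta$ for a fixed $\eta>0$, or that $m=\theta=s'=1$. Then \eqref{eq:KW} holds with
$$\min_l\frac{w_l}n\ge\exp\big(-2\theta n(\max U^\nu+o(1))\big).$$
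\end{corollary}
\begin{proof}
In the first case, define $r$ by $C_0n(2r)^\alpha=\eta/\theta$, and let $Z_l=\{j\in S:|\lambda_j-\lambda_l|\le r\}$. Then $\theta|Z_l|\le1-\eta$. For $j\notin Z_l$ we have $g_{jl}\le\log(2/r)=O(\log N)$. For fixed $h$, integrating the bound on interval counts gives
$$\theta\sum_{j\notin Z_l}(g_{jl}-h)_+\le\theta\int_h^{\log(2/r)}\big(s'+C_0n(4e^{-u})^\alpha\big)du=O(\log N+Ne^{-\alpha h}).$$
Weak convergence gives $\sum_{j\in S}\min\{g_{jl},h\}\le n(\max U^\nu+o(1))$, uniformly in $l$. Insert these bounds in \eqref{eq:w}, use $\theta n\asymp N\to\infty$, and let $h\to\infty$.

In the second case, take $K=I$ and $w_l=1/\Tr Q_S^{-1}$. By \eqref{eq:cauchy}, $(Q_S^{-1})_{ll}\le\exp(2\sum_{j\ne l}g_{jl})$. This sum is estimated as above, with $\eta=1/2$ and $Z_l=\{l\}$.
\end{proof}

\section{The rescaled Gramian has few small eigenvalues}\label{sec:small}

Suppose Assumption \ref{ass} and \eqref{eq:KW} hold. Let $V_S$ consist of the columns of $V$ indexed by $S$. By the Schur product theorem,
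\begin{equation}\label{eq:Gamma}
G_S\succeq\tfrac1nW^{1/2}\,\Gamma\,W^{1/2},\qquad\Gamma:=K\circ\big(V_S^\T\Xi\Xi^\T V_S\big).
\end{equation}
Let $\Nn(\kappa)$ be the number of eigenvalues of $\Gamma$ that are at most $\kappa$.

\begin{proposition}\label{prop:small}
Take $\theta=(1+\eps)/m$ for many inputs, with $\eps\in(0,1]$ fixed, and $\theta=1/m$ for few inputs.
\begin{enumerate}[(a)]
\item For many inputs, $\E\Nn(\kappa)\le n\exp(-cm^{\gamma/2})$ for some $\kappa,c>0$ and all large $n$.
\item For few inputs, $\lim_{\kappa\to0}\limsup_n\E\Nn(\kappa)/n=0$.
\item In both cases, if $b=O(1)$, then for every $\eta>0$ there are $\kappa,c>0$ with $\Prob(\Nn(\kappa)\ge\eta n)\le e^{-cn}$ for all large $n$.
\end{enumerate}
\end{proposition}

Let $\Delta_i$ be the diagonal matrix formed from the $i$-th row of $V_S$. Then $\Gamma=MM^\T$, where
$$M=M(\Xi):=\sum_{i\le d,\ j\le m}\Xi_{ij}\;e_j^\T\otimes\Delta_iK^{1/2}$$
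is linear in $\Xi$. Since $V_S$ has orthonormal columns,
\begin{equation}\label{eq:coef}
\begin{gathered}
\sum_i\Delta_iK\Delta_i=\theta I,\qquad\sum_i\Delta_i^2=I,\\
\|\Delta_iK^{1/2}\|\le\min\{\sqrt\theta,\|V\|_{\max}\},\qquad\|M(\Xi)\|_\HS\le\sqrt\theta\,\|\Xi\|_\HS .
\end{gathered}
\end{equation}

\subsection{Many inputs}
We combine \cite[Theorem 6.1]{BBvH} with \cite[Theorem 6.8]{BvH}.

\begin{theorem}[Bandeira--Boedihardjo--van Handel; Brailovskaya--van Handel]\label{thm:free}
Let $X=X_0+\sum_i\xi_iX_i$, where the $X_i$ are deterministic symmetric matrices of order $d'$, and the $\xi_i$ are independent with mean zero and variance one. Let $X_\free=X_0\otimes1+\sum_iX_i\otimes s_i$ for a free semicircular family $(s_i)$. Put $\sigma^2=\|\sum_{i\ge1}X_i^2\|$, let $v^2$ be the norm of the covariance matrix of the entries of $X$, and suppose $\|\xi_iX_i\|\le R'$ almost surely. Then for all $\kappa>0$ and integers $k\ge1$,
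$$\Big(\frac1{d'}\E\Tr|\mathrm i\kappa-X|^{-2k}\Big)^{\frac1{2k}}\le\|(\mathrm i\kappa-X_\free)^{-1}\|+C\Big(\frac{k^3v^2\sigma^2}{\kappa^5}+\frac{k^2R'\sigma^2+k^3R'^3}{\kappa^4}\Big),$$
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}[Proof of Proposition \ref{prop:small}(a)]
Let $\Pi$ be the projection of $\R^m$ onto $\1^\perp$. The matrix $\tilde M:=M(\Xi\Pi)$ is $M$ times a projection, so $\Gamma\succeq\tilde M\tilde M^\T$. It is centered:
$$\tilde M=\sum_{i,j}(\Xi_{ij}-a)A_{ij},\qquad A_{ij}:=(\Pi e_j)^\T\otimes\Delta_iK^{1/2}.$$
By \eqref{eq:coef}, $\sum A_{ij}A_{ij}^\T=(m-1)\theta I\succeq(1+\eps/2)I$ and $\sum A_{ij}^\T A_{ij}=\Pi\otimes K\preceq I$.

We use the standard realization $s_{ij}=\ell_{ij}+\ell_{ij}^*$, where the creation operators $\ell_{ij}$ are isometries with orthogonal ranges. Then
$$\tilde M_\free^*=\sum A_{ij}^\T\otimes\ell_{ij}+\sum A_{ij}^\T\otimes\ell_{ij}^* .$$
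The first sum multiplies every norm by at least $\sqrt{1+\eps/2}$, and the second has norm at most one. So $\tilde M_\free\tilde M_\free^*\succeq\kappa_0:=(\sqrt{1+\eps/2}-1)^2$. Set
$$X:=\begin{pmatrix}0&\tilde M\\ \tilde M^\T&I\end{pmatrix},\qquad\kappa:=\frac{\kappa_0}{30}.$$
For real $x<1$, the Schur complement formula shows that $X_\free-x$ is invertible whenever $\tilde M_\free\tilde M_\free^*+x(1-x)$ is. This holds for $|x|\le10\kappa$. Hence $\|(\mathrm i\kappa-X_\free)^{-1}\|\le1/(10\kappa)$.

By \eqref{eq:coef}, $\sigma^2\le2$ and $v^2\le4/m$, and we may take $R'=2R=O(m^{-\gamma})$. For $k=\lfloor cm^{\gamma/2}\rfloor$ with $c$ small, the bound in Theorem \ref{thm:free} is thus at most $1/(5\kappa)$. Each eigenvalue $u\le\kappa$ of $\tilde M\tilde M^\T$ gives an eigenvalue $(1-\sqrt{1+4u})/2\in[-\kappa,0]$ of $X$. Therefore $\E\Nn(\kappa)\le n(m+1)(\sqrt2/5)^{2k}$.
\end{proof}

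\subsection{Few inputs}
A real polynomial is \emph{stable} if it does not vanish when all its variables lie in the open upper half-plane. The generating polynomial of a determinantal process is stable \cite{BBL}. We use Gurvits's inequality \cite{Gur} in the form stated in \cite{AO}: if $P(x_1,\dots,x_k)$ is stable with nonnegative coefficients, then its coefficient of $x_1\cdots x_k$ is at least $e^{-k}\inf_{x>0}P(x)/(x_1\cdots x_k)$.

\begin{proof}[Proof of Proposition \ref{prop:small}(b)]
Let $\mathcal Y$ be determinantal with marginals $\det K_Z$ (so $\mathcal Y=S$ if $K=I$), and let $P(x)=(\E\prod_{l\in\mathcal Y}x_l)^m$. Since $m\theta=1$, Jensen's inequality gives $P(x)\ge\prod_lx_l$ for $x>0$. The coefficient of $\prod_lx_l$ is the sum of $\prod_j\Prob(\mathcal Y=S_j)$ over all ordered partitions $(S_1,\dots,S_m)$ of $S$. As $\Prob(\mathcal Y=S_j)\le\det K_{S_j}$, some partition satisfies
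$$\prod_j\det K_{S_j}\ge(em)^{-n}.$$

First replace the entries of $\Xi$ by Gaussians with the same mean and variance. The rows $\zeta_l$ of $V_S^\T\Xi$ are then independent Gaussian vectors with identity covariance. The Gram determinant $\det\Gamma$ is a nonnegative quadratic form in each $\zeta_l$. Any such form $\psi$ satisfies $\psi(\zeta)\ge\|\psi\|(u\cdot\zeta)^2$ for some unit vector $u$. A Gaussian $\chi$ of unit variance and any mean has $\E\log\chi^2\ge-2$. Hence $\E\log\psi(\zeta_l)\ge\log\psi(e_j)-2$ for each $j$.

Replace $\zeta_l$ by $e_j$ for $l\in S_j$, one row at a time. At the end, $\Gamma$ is block diagonal with blocks $K_{S_j}$. So $\E\log\det\Gamma\ge-Cn$. Also $\E\Tr\Gamma\le n+\|aV^\T\1\|^2\le Cn$. For $\kappa<1$ we have $\Nn(\kappa)\log(1/\kappa)\le\Tr\Gamma-\log\det\Gamma$. Thus $\E\Nn(\kappa)\le Cn/\log(1/\kappa)$ in the Gaussian case.

We return to $\Xi$ by Lindeberg's method. The function $h=\kappa\Tr(\Gamma+\kappa)^{-1}$ satisfies
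$$\tfrac12\Nn(\kappa)\le h\le\Nn(\sqrt\kappa)+\sqrt\kappa\,n .$$
Up to an additive constant, $2h=\sqrt\kappa\,\operatorname{Im}\Tr(\hat M-\mathrm i\sqrt\kappa)^{-1}$, where $\hat M=\left(\begin{smallmatrix}0&M\\M^\T&0\end{smallmatrix}\right)$. So the third derivative of $h$ in $\Xi_{ij}$ is at most $C\kappa^{-3/2}\|\Delta_iK^{1/2}\|\,\|\Delta_iK^{1/2}\|_\HS^2$ in modulus. We have $\E|\Xi_{ij}-a|^3\le b$ and $b\ge1$. By \eqref{eq:coef}, exchanging the entries one by one changes $\E h$ by $O(\kappa^{-3/2}Rn)=o(n)$ in total.
\end{proof}

\subsection{Concentration}
\begin{proof}[Proof of Proposition \ref{prop:small}(c)]
Let $k=\lceil\eta n\rceil$; we may assume $k\le|S|$. Let $h(\Xi)$ be the sum of the $k$ smallest of the $|S|$ singular values of $M$. By (a) or (b), choose $\kappa_1$ with $\E\Nn(\kappa_1)\le k/4$. Then $\E h\ge\frac34k\sqrt{\kappa_1}$.

The function $h$ is a difference of two Ky Fan norms of $M$. Each is convex in $\Xi$, and is $\sqrt{n\theta}$-Lipschitz by \eqref{eq:coef}. Talagrand's inequality \cite{Tal} says that a convex $\ell$-Lipschitz function of $\Xi$ deviates from its mean by more than $u$ with probability at most $C\exp(-cu^2/(b\ell)^2)$. So $\Prob(h\le\frac12k\sqrt{\kappa_1})\le e^{-cn}$. This event contains the event $\Nn(\kappa_1/4)\ge k$.
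\end{proof}

\section{Proof of the results from Section \ref{sec:results}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:most}]
Choose $t'\in(t,1)$ with $\Phi'_-(t')\le\Phi'_+(t)+\eps/2$. Since $\nu_{t'}\le\mu$, there are sets $S_0$ with $\frac1n\sum_{l\in S_0}\delta_{\lambda_l}\to\nu_{t'}$: take the appropriate number of eigenvalues from each interval of a slowly refining partition.

For few inputs, let $S=S_0$ and $\theta=1/m$. For many inputs, fix a large integer $k$, order $S_0$ by eigenvalue, and delete every $k$-th element to obtain $S$. Its limit is $\nu=(1-1/k)\nu_{t'}$, and we may take $s'=(1-1/k)(m+1)+1$. With $\theta=(1+1/k)/m$, we get $\theta s'=1-k^{-2}+o(1)$.

In both cases $|S|\ge(t+2\eta)n$ for some fixed $\eta>0$. Corollary \ref{cor:scale} and Lemma \ref{lem:pot} give $\min_lw_l/n\ge e^{-N(\Phi'_-(t')+o(1))}$. By \eqref{eq:Gamma} and interlacing, $\sigma_{\lceil tn\rceil}(G)\ge\kappa\min_lw_l/n$ whenever $\Nn(\kappa)<\eta n$. For any fixed $\kappa$, this is the required bound once $n$ is large. By Proposition \ref{prop:small}, the limit superior of $\Prob(\Nn(\kappa)\ge\eta n)$ can be made arbitrarily small by the choice of $\kappa$. If $b=O(1)$, the probability can be made at most $e^{-cn}$.
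\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Apply Corollary \ref{cor:scale} to all $n$ indices. Take $\theta=1/m$ for few inputs, and $\theta=(1+\eps')/m$ with a small fixed $\eps'$ for many. Then
$$\min_lw_l/n\ge\Theta:=e^{-N(2\max U^\mu+\eps/3)}.$$
Let $k=\Nn(\kappa)$. If $m\ge(\log n)^{4/\gamma}$, then $k=0$ with probability $1-o(1)$, and \eqref{eq:Gamma} finishes the proof. We may therefore assume $\log n=o(N)$, so that powers of $n$ are harmless. For many inputs, $k\le n/m^2$ with probability $1-o(1)$. For few inputs and any $\eta>0$, taking $\kappa$ small gives $k\le\eta n$ with probability as close to one as we like.

Let the columns of $O$ be orthonormal eigenvectors for the $n-k$ eigenvalues of $\Gamma$ above $\kappa$. Choose a set $S$ of $n-k$ rows of $O$ with the largest determinant in modulus. By Cramer's rule, every row of $O$ is a combination of these rows with coefficients in $[-1,1]$. So their least singular value is at least $1/n$. It follows that $\Gamma_S\succeq\kappa/n^2$ and $G_S\succeq\kappa\Theta/n^2$.

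Suppose now that $n^{-C_1}\le\|b_l\|\le n^{C_1}$ for all $l$. For each $l$ there is a control $f_l$ with
$$b_j\cdot f_l(\lambda_j)=\delta_{jl}\quad(j\in S\cup\{l\}),\qquad\|f_l\|^2\le n^C/\Theta .$$
For $l\in S$, this is the bound on $G_S$. For $l\notin S$, take $f_l=u+(z-\lambda_l)h$, where $u=b_l/\|b_l\|^2$ and $h$ is the least-energy solution of $b_j\cdot h(\lambda_j)=-b_j\cdot u/(\lambda_j-\lambda_l)$, $j\in S$. Here $1$-regularity gives $|\lambda_j-\lambda_l|\ge(C_0n)^{-1/\alpha}$.

Multiply $f_l$ by the Blaschke product
$$\prod_{j\notin S,\ j\ne l}\frac{z-\lambda_j}{1-\lambda_jz},$$
which has modulus one on the circle, and divide by the value of this product at $\lambda_l$. The result reaches $e_l$, and its energy is $\|f_l\|^2\exp(2\sum_{j\notin S,\,j\ne l}g_{jl})$. By $1$-regularity, the $i$-th closest other eigenvalue to $\lambda_l$ has $g_{jl}\le C\log(Cn/i)$. The exponent is therefore at most $Ck\log(Cn/k)$. This is at most $\eps N/3$ in both cases, provided $\eta$ is small. Hence $\Tr G^{-1}\le n^Ce^{\eps N/3}/\Theta$, which proves the theorem.
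\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vol}]
Let $\Omega=\diag(e^{NU^\mu(\lambda_l)})$, $\tilde Q=\Omega Q\Omega$ and $k=\lfloor N\rfloor$. Run Cholesky elimination on $\tilde Q$, always pivoting on the largest diagonal entry. Let $d_1\ge d_2\ge\cdots$ be the pivots.

After $i$ steps, $\tilde Q$ is the sum of a matrix of rank at most $i$ and a positive semidefinite matrix with diagonal entries at most $d_{i+1}$. Their entrywise products with $BB^\T$ have rank at most $im$ and norm at most $d_{i+1}$, respectively. So $\sigma_{im+1}(\Omega G\Omega)\le d_{i+1}$. Moreover $d_1\le e^{O(N)}$, and $d_1\cdots d_k=\det\tilde Q_S$ for some set $S$ of size $k$. Hence
$$\log\det(\Omega G\Omega)\le m\log\det\tilde Q_S+O(n).$$

Pass to a subsequence along which $N^{-1}\sum_{l\in S}\delta_{\lambda_l}$ converges to a measure $\omega$. By \eqref{eq:cauchy}, truncation of $g$, and positive definiteness,
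$$\limsup N^{-2}\log\det\tilde Q_S\le-\I(\omega)+2\int U^\mu d\omega\le\I(\mu).$$
Finally, $2\log\det\Omega=2nN(\I(\mu)+o(1))$, $mN^2=nN$, and $\I(\mu)=\Phi(1)$.
\end{proof}

\section{Proof of Theorem \ref{thm:time}}\label{sec:time}

Let $n'=n-m\ge m$. Let $A$ be the adjacency matrix of the graph on $D^c$, and let $x_1,\dots,x_m\in\{0,1\}^{n'}$ be the neighborhoods of the drivers in $D^c$. For $t\ge1$, the $j$-th column of $A_n^tB_D$ is congruent to $A^{t-1}x_j$ modulo the columns of $B_D,\dots,A_n^{t-1}B_D$. It therefore suffices to prove the independence of the $n'$ vectors
\begin{equation}\label{eq:krylov}
A^tx_j,\qquad1\le j\le m,\quad0\le t<k_j,
\end{equation}
where $k:=\lceil n'/m\rceil\le2n'/m$, and the lengths $k_j\in\{k-1,k\}$ sum to $n'$.

Let $c$ be a small absolute constant. We may assume $cp\sqrt m/\log m\ge6$, as otherwise the theorem is trivial. Choose a prime $q$ between half this number and the number itself. Then $3\le q\le\sqrt m$ and
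\begin{equation}\label{eq:q}
p^2m\ge c^{-2}q^2\log^2m .
\end{equation}
We prove independence over $\Fq$, which implies it over $\R$. Put $s=\lceil6\log q/p\rceil$. By \eqref{eq:q}, $q^{s+1}\le e^{pm/8}$.

We use Odlyzko's bound \cite{Odl}: over any field, a vector of independent Bernoulli$(p)$ entries is orthogonal to a given $r$-dimensional subspace with probability at most $(1-p)^r\le e^{-pr}$. Indeed, orthogonality determines $r$ of its coordinates from the others.

\begin{lemma}\label{lem:mult}
With probability at least $1-4q^{-2}$, every eigenvalue of $A$ in $\overline{\mathbb F}_q$ has geometric multiplicity at most $s$.
\end{lemma}
\begin{proof}
Fix $\lambda$ of degree $j$ over $\Fq$. Let $r_i$ be the dimension of the $\lambda$-eigenspace of the leading $i\times i$ block of $A$. Always $r_{i+1}\le r_i+1$. If the next column is not orthogonal to this eigenspace, then by symmetry the rank of the shifted block rises by two, and $r_{i+1}=r_i-1$. If it is orthogonal, then it is orthogonal to all $j$ Galois conjugates of the eigenspace. Their sum is direct, so this has probability at most $e^{-pjr_i}$.

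Put $u=q^{3j}$. When $r_i\ge s$, the last probability is at most $u^{-2}$, so the conditional mean of $u^{r_{i+1}}$ is at most $2u^{r_i-1}$. When $r_i<s$, we have $u^{r_{i+1}}\le u^s$. Thus $\E u^{r_{i+1}}\le\frac12\E u^{r_i}+u^s$, and by induction $\E u^{r_{n'}}\le2u^s$. Hence $\Prob(r_{n'}>s)\le2q^{-3j}$. Sum over the at most $q^j$ choices of $\lambda$, and then over $j$.
\end{proof}

Fix $A$ as in Lemma \ref{lem:mult}, so that $\dim\ker f(A)\le s\deg f$ for every nonzero $f\in\Fq[z]$. We bound the expected number of nonzero $y\in\Fq^{n'}$ orthogonal to all the vectors \eqref{eq:krylov}. For a given $y$, this asks that each $x_j$ be orthogonal to $\{f(A)y:\deg f<k_j\}$, and these $m$ events are independent. Let $r(y)$ be the least degree of a monic $f$ with $f(A)y=0$, and put $h=pn'/(8\log m)$. We distinguish three kinds of $y$.

\emph{Case 1: $r(y)<k$.} At most $q^{(s+1)r}$ vectors have $r(y)=r$, and each has probability at most $e^{-pmr}$. They contribute at most $\sum_{r\ge1}e^{-7pmr/8}\le1$.

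\emph{Case 2: $r(y)\ge k$, and $f(A)y$ has at most $h$ nonzero coordinates for some nonzero $f$ of degree less than $k$.} Choosing first $f$, then $f(A)y$, and then $y$, we find at most
$$q^k\,(en'q/h)^h\,q^{sk}\le m^he^{pn'/4}\le e^{pn'/2}$$
such vectors. Each has probability at most $\prod_je^{-pk_j}=e^{-pn'}$. They contribute at most $1$.

\emph{Case 3: all other $y$.} For a Bernoulli$(p)$ variable $\chi$ and $0\ne u\in\Fq$, we have $|\E e^{2\pi\mathrm iu\chi/q}|\le e^{-4p/q^2}$. By Fourier inversion, the $j$-th event has probability
$$q^{-k_j}\sum_{\deg f<k_j}\E\,e^{2\pi\mathrm i\,x_j\cdot f(A)y/q}\le q^{-k_j}\big(1+q^ke^{-4ph/q^2}\big)\le q^{-k_j}(1+m^{-2}).$$
The last step uses $q^k\le m^{n'/m}$ and $4ph/q^2\ge3(n'/m)\log m$, which follows from \eqref{eq:q}. There are at most $q^{n'}$ such vectors, so they contribute at most $(1+m^{-2})^m\le2$.

The expected number is thus at most $4$. If the vectors \eqref{eq:krylov} are dependent, there are at least $q-1$ such $y$. The failure probability is therefore at most
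$$\frac4{q-1}+\frac4{q^2}\le\frac{C\log m}{p\sqrt m},$$
as claimed. \qed

\section{Conclusion}

For fixed $p\le1/2$, a random graph with $m\to\infty$ drivers, $m\le n/2$, is with high probability controllable in the least time that dimensions permit. For $m=o(n)$ and a long enough horizon, its energy exponent is $(n/m)\log(4e/\rho^2)$, both for prescribed drivers and for the best ones.

Three questions remain open here. We expect that $\lceil n/m\rceil$ steps suffice with high probability for bounded $m\ge2$ as well. We have not determined the energy for horizons between $n/m$ and the threshold in Theorem \ref{thm:energy}. Finally, our reduction uses the independence of the drivers' neighborhoods from the rest of the matrix, so it does not cover Laplacian dynamics.

\end{document}
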